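\documentclass[11pt]{article}
\usepackage[paper=a4paper, margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\dir}{\operatorname{dir}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\co}[1]{\overline{#1}}

\begin{document}

\title{Tight Lower Bounds for Deterministic Prediction-Augmented Facility Location in the Plane with Known, Ranked or Hidden Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shi and Xue studied strategyproof facility location in the Euclidean plane with weighted agents and a prediction of the optimal location. Their consistency and robustness guarantees grow linearly with the weight ratio $\rho=W_{\max}/W_{\min}$. We ask how far deterministic mechanisms can improve on these guarantees. The answer depends on what the designer knows about the weights, which we model by an arbitrary set $\W$ of possible weight vectors. Our lower bounds do not assume anonymity.

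For every $\W$ and every number $n$ of agents, we give a necessary and sufficient condition for an $\alpha$-consistent, $\beta$-robust mechanism to exist, provided that $\alpha\ge\sqrt2$ or that no agent holds more than an $(\alpha^2-1)/2$ share of the weight. As $n\to\infty$, the curve of Shi and Xue is optimal if only the range of the weights is known. If their order is also known, the optimal curve has $\sqrt\rho$ in place of $\rho$. If the weights are known, it has $1$ in place of $\rho$. We also determine, for every $\W$, the optimal robustness of a $1$-consistent mechanism. For known weights it is given by a number partitioning problem, is NP-hard to approximate, and can be as large as $\sqrt{1+(n-1)^2\rho^2}$.

\vspace{1em}
\noindent\textbf{Keywords: }Weighted Facility Location, Mechanisms with Predictions, Ranked Weights, Non-Anonymous Mechanisms, Lower Bound.
\end{abstract}

\section{Introduction}

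In the Facility Location Problem (FLP), $n$ agents have preferred locations $P=(p_1,\dots,p_n)$ in the Euclidean plane, and a designer must open one facility to serve them. The locations are private and every agent wants the facility nearby. The designer therefore uses a \emph{strategyproof} mechanism, under which no agent gains by misreporting. In the weighted problem, agent $i$ has an importance $w_i>0$, and the cost of a facility at $z$ is
\[
C_w(z,P)=\sum_{i=1}^n w_i\|p_i-z\|.
\]

A prediction-augmented mechanism also receives a prediction $\hat o$ of the optimal location. It is $\alpha$-\emph{consistent} if it is an $\alpha$-approximation whenever $\hat o$ is correct, and $\beta$-\emph{robust} if it is a $\beta$-approximation for every $\hat o$. Agrawal et al.~\cite{ABGOT} introduced the Coordinate Median with Prediction (CMP), which adds $cn$ copies of $\hat o$ to the reports and takes the median in each coordinate. Shi and Xue~\cite{SX} analyzed CMP for weights in $[W_{\min},W_{\max}]$. With $\rho=W_{\max}/W_{\min}$ and $c\in[0,1)$, their guarantees are
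\begin{equation}\label{eq:sx}
\alpha=\sqrt{1+\rho^2\Big(\frac{1-c}{1+c}\Big)^2},\qquad
\beta=\sqrt{1+\rho^2\Big(\frac{1+c}{1-c}\Big)^2}.
\end{equation}
The only lower bound they give for other mechanisms concerns the endpoint $\alpha=1$.

CMP never looks at the weights, so whether \eqref{eq:sx} can be improved depends on what the designer knows about them. She may know them exactly, or only know their range. Often she is in between. A health authority may be sure that an older patient counts at least as much as a younger one, and be unable to say how much more.

A mechanism that uses such knowledge treats different agents differently. This is an obstacle to lower bounds, because those in \cite{ABGOT,SX} rest on the characterization of \emph{anonymous} strategyproof mechanisms~\cite{KR,PSS}. We give a short geometric argument that does not need this characterization.

\subsection{Our Contributions}

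Throughout, mechanisms are deterministic and the space is $\R^2$. The designer knows a nonempty set $\W\subseteq\R_{>0}^n$ containing the true weight vector, and guarantees must hold for all $w\in\W$. Let $N=\{1,\dots,n\}$ with $n\ge2$. For a coalition $S\subseteq N$, write $\co S=N\setminus S$ and $w(S)=\sum_{i\in S}w_i$, and define
\[
r(S)=\sup_{w\in\W}\frac{w(S)}{w(\co S)},\qquad r(N)=\infty .
\]

\begin{theorem}\label{thm:main}
Let $0<a\le b<\infty$, $\alpha=\sqrt{1+a^2}$ and $\beta=\sqrt{1+b^2}$. A deterministic, strategyproof, $\alpha$-consistent and $\beta$-robust mechanism exists if one of the following holds:
\begin{itemize}
\item[\textup{(C)}] no coalition $T$ has both $r(T)>b$ and $r(\co T)>a$;
\item[\textup{(D)}] some agent $i$ has $r(N\setminus\{i\})\le\alpha$.
\end{itemize}
Conversely, assume that $a\ge1$, or that $\max_i w_i\le\frac{a^2}{2}w(N)$ for all $w\in\W$. Then such a mechanism exists only if \textup{(C)} or \textup{(D)} holds.
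\end{theorem}

Condition (D) says that a dictator is good enough. Condition (C) describes the trade-off, and it can be bounded through the single parameter
\[
\Delta=\sup_{w,w'\in\W}\ \max_{i,j}\ \frac{w_iw'_j}{w_jw'_i}.
\]
The number $\ln\Delta$ is the diameter of $\W$ in Hilbert's projective metric. We single out three models, scaled so that $W_{\min}=1$.

\begin{center}
\begin{tabular}{llc}
\toprule
Model & $\W$ & $\Delta$\\
\midrule
Hidden weights & $[1,\rho]^n$ & $\rho^2$\\
Ranked weights & $\{w:\rho\ge w_1\ge\dots\ge w_n\ge1\}$ & $\rho$\\
Known weights & any single vector in $[1,\rho]^n$ & $1$\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}\label{thm:models}
Let $1<\alpha\le\beta<\infty$. For every $\W$, if
\[
(\alpha^2-1)(\beta^2-1)\ge\Delta^2,
\]
then there is a deterministic, strategyproof, $\alpha$-consistent and $\beta$-robust mechanism. In each of the three models, if the inequality fails, then there is no such mechanism for $n\ge n_0(\alpha,\beta,\rho)$.
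\end{theorem}

The boundary of this region is the curve \eqref{eq:sx} with $\sqrt\Delta$ in place of $\rho$. So for large $n$, the guarantees of Shi and Xue are optimal for hidden weights, and knowing the order of the weights improves $\rho$ to exactly $\sqrt\rho$. No anonymous mechanism obtains this improvement: after renaming the agents, every weight vector is ranked.

Our last theorem settles $\alpha=1$. Call $S$ \emph{balancing} for $w$ if $\co S$ can be split into two parts $A,B$, possibly empty, with $|w(A)-w(B)|<w(S)$.

\begin{theorem}\label{thm:perfect}
If some agent $i$ has $r(N\setminus\{i\})\le1$, then making $i$ a dictator is optimal on every instance. Otherwise, a deterministic, strategyproof, $1$-consistent mechanism with finite robustness $\beta$ exists if and only if $\beta\ge\sqrt{1+b_*^2}$, where
\[
b_*=\max\{r(\co S): S\text{ is balancing for some }w\in\W\}.
\]
\end{theorem}

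Shi and Xue~\cite[Theorem 2]{SX} derive a robustness of $(n-1)\rho$ for $1$-consistent mechanisms by running one anonymous mechanism on two different weight vectors. Theorem~\ref{thm:perfect} gives the lower bound $\sqrt{1+(n-1)^2\rho^2}$ for odd $n$, on a single known weight vector and without anonymity. It also shows that this value is always attainable, so their theorem should be read as an $\Omega(n\rho)$ bound.

One case remains open. When $1<\alpha<\sqrt2$ and one agent may hold more than an $(\alpha^2-1)/2$ share of the weight, we do not determine the exact trade-off.

\subsection{Related Work}

\subsubsection{Strategic Facility Location.}
Min--max rules on the line go back to Moulin~\cite{Moulin}, and approximation without money to Procaccia and Tennenholtz~\cite{PT}. Zhang and Li~\cite{ZL} obtained the tight deterministic ratio $\rho$ for private weights on the line. In the plane, Kim and Roush~\cite{KR} and Peters, van der Stel and Storcken~\cite{PSS} showed that anonymous, unanimous, strategyproof mechanisms are coordinate medians with phantom points. Goel and Hann-Caruthers~\cite{GH} deduced that the coordinate median is optimal among anonymous mechanisms. Gravin and Jia~\cite{GJ} bounded its ratio in all dimensions.

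Anonymity has recently been removed for the unweighted problem without predictions. Jia~\cite{Jia} proved that the coordinate median is asymptotically optimal as $n\to\infty$ in every fixed dimension. Jia also reports concurrent work, cited there as [Lin26], on optimality without anonymity for fixed $n$ in the plane. We therefore claim no novelty for the equal-weight case of Corollary~\ref{cor:nopred}. Barak~\cite{Barak} showed that randomization beats the deterministic ratio $\sqrt2$, so our restriction to deterministic mechanisms is necessary.

\subsubsection{Prediction-Augmented Algorithms.}
Consistency and robustness were introduced by Lykouris and Vassilvitskii~\cite{LV}. The result closest to ours is that of Agrawal et al.~\cite{ABGOT}, who proved that \eqref{eq:sx} with $\rho=1$ is optimal among anonymous deterministic mechanisms. Our upper bound for known weights is essentially theirs, with weights read as multiplicities. Our hard instances are their Clusters-and-OPT-on-Axes (COA) instances, which Shi and Xue~\cite{SX} extended to weighted agents. What we add is a way to find such instances in an arbitrary mechanism, and a matching mechanism for an arbitrary $\W$.

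\section{Preliminaries}

\paragraph{Strategic FLP with predictions.}
A mechanism is a map $f(P,\hat o)\in\R^2$. It may depend on $\W$ and on the names of the agents. It is strategyproof if $\|f(P,\hat o)-p_i\|\le\|f((p_i',P_{-i}),\hat o)-p_i\|$ for all $P,\hat o,i,p_i'$. It is $\beta$-robust if
\[
C_w(f(P,\hat o),P)\le\beta\min_zC_w(z,P)\qquad\text{for all }w\in\W,\ P,\ \hat o .
\]
It is $\alpha$-consistent if this holds with $\alpha$ in place of $\beta$ whenever $\hat o$ minimizes $C_w(\cdot,P)$. Our lower bounds use consistency only on instances with a unique minimizer. Note that $r$ is monotone under inclusion and that $r(\emptyset)=0$.

\paragraph{Optimal locations.}
Write $\dir(u)=u/\|u\|$ for $u\ne0$. If no member of a coalition $U$ is located at $q$, the \emph{pull} of $U$ on $q$ is $V=\sum_{i\in U}w_i\dir(p_i-q)$. This is the negative gradient at $q$ of the convex cost of $U$, which gives two standard facts.
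\begin{itemize}
\item[(O1)] If all of $\co U$ is at $q$ and $\|V\|<w(\co U)$, then $q$ is the unique optimum. Indeed, $C_w(y,P)-C_w(q,P)\ge(w(\co U)-\|V\|)\|y-q\|$.
\item[(O2)] If $\|V\|>w(\co U)$, then $q$ is not optimal, wherever $\co U$ is. Indeed, a small step along $V$ lowers the cost.
\end{itemize}

\paragraph{Convexity and continuity.}
For a nonempty closed convex set $K$, let $\pi_K(x)$ be the point of $K$ nearest to $x$. The map $\pi_K$ is $1$-Lipschitz, and for $z\in K$,
\begin{equation}\label{eq:proj}
z=\pi_K(x)\iff\ip{x-z}{y-z}\le0\quad\text{for all }y\in K.
\end{equation}
We use two published theorems. The Bunt--Motzkin theorem states that a closed subset of $\R^2$ is convex if every point of $\R^2$ has a unique nearest point in it. Peters, van der Stel and Storcken~\cite[Theorem 5]{PSS} proved that a strategyproof map $(\R^2)^n\to\R^2$ is continuous if and only if its range is convex. The latter theorem does not assume anonymity.

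\section{The Mechanism and Upper Bound Analysis}

\subsection{Extending CMP to Partially Known Weights}

CMP leaves the prediction only when sufficiently many agents lie on one side of it. We replace the head count by the function $r$. Given $b\ge0$, call a coalition $T$ \emph{strong} if $r(T)>b$. Then $N$ is strong, $\emptyset$ is not, and supersets of strong coalitions are strong.

\begin{algorithm}[ht]
\caption{Strong-Coalition Median with Prediction}\label{alg}
\KwIn{Reports $p_i=(p_{i1},p_{i2})$; prediction $\hat o$; parameter $b$ such that any two strong coalitions intersect}
\KwOut{Facility location $z$}
\For{$j=1,2$}{
$\ell_j\gets\max_{T\text{ strong}}\min_{i\in T}p_{ij}$\;
$h_j\gets\min_{T\text{ strong}}\max_{i\in T}p_{ij}$\;
$z_j\gets\min\{h_j,\max\{\ell_j,\hat o_j\}\}$\;
}
\Return{$(z_1,z_2)$}
\end{algorithm}

Since strong coalitions intersect, $\ell_j\le z_j\le h_j$. To compute $\ell_j$ and $h_j$, it suffices to evaluate $r$ on the prefixes and suffixes of the sorted reports. For ranked weights, $r$ is a maximum over the $n+1$ vectors $(\rho,\dots,\rho,1,\dots,1)$.

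\subsection{Consistency and Robustness Analysis}

Both guarantees follow from one inequality. It is in essence the analysis of CMP in \cite{ABGOT}. We give a direct proof by bounding each agent's contribution separately, in the spirit of \cite{GJ}.

\begin{lemma}\label{lem:cut}
Let $z,o\in\R^2$ and $k\ge0$. For each coordinate $j$ with $o_j\ne z_j$, suppose that the set $E_j=\{i:(p_{ij}-z_j)(o_j-z_j)>0\}$ satisfies $w(E_j)\le k\,w(\co{E_j})$. Then $C_w(z,P)\le\sqrt{1+k^2}\,C_w(o,P)$.
\end{lemma}

\begin{proof}
We may assume that $z=0$, $\|o\|=1$ and $o_1,o_2\ge0$. Let $G(p)=\|p\|-\sqrt{1+k^2}\,\|p-o\|$. The triangle inequality gives $G(p)\le1$. We obtain further bounds from $\sqrt{1+k^2}\sqrt{X^2+Y^2}\ge X+kY$.
\begin{itemize}
\item If the second coordinate of $p$ is nonpositive, then $\ip po\le o_1\|p\|$. Hence $\|p-o\|^2\ge(\|p\|-o_1)^2+o_2^2$ and $G(p)\le o_1-ko_2$.
\item If the first coordinate is nonpositive, then likewise $G(p)\le o_2-ko_1$.
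\item If both are nonpositive, let $m=\min_jo_j$ and $M=\max_jo_j$. Then $\ip po\le-m\|p\|$, so $\|p-o\|^2\ge(\|p\|+m)^2+M^2\ge\|p\|^2+1$. Hence $G(p)\le-m-kM$ and $G(p)\le-k$.
\end{itemize}
Let $\chi_j(p)=1$ if the $j$-th coordinate of $p$ is positive, and $\chi_j(p)=-k$ otherwise. We claim that $G\le\lambda_1\chi_1+\lambda_2\chi_2$ for some $\lambda_1,\lambda_2\ge0$ such that $\lambda_j=0$ whenever $o_j=0$.

Case 1: $k\le1$. Take $\lambda_j=o_j$. The claim follows from the bounds above, since $1\le o_1+o_2$ and $-m-kM\le-k(o_1+o_2)$.

Case 2: $k>1$. Take $\lambda_1=\frac{o_1+k(1-o_2)}{1+k}\in[0,1]$ and $\lambda_2=1-\lambda_1$. When $\chi_1=\chi_2$, the right-hand side is $1$ or $-k$, as needed. In the two other cases,
\[
\lambda_1-k\lambda_2=o_1-ko_2,\qquad
\lambda_2-k\lambda_1=o_2-ko_1+(k-1)(o_1+o_2-1)\ge o_2-ko_1 .
\]

Summing over the agents gives $\sum_iw_iG(p_i)\le\sum_{j:o_j>0}\lambda_j\big(w(E_j)-k\,w(\co{E_j})\big)\le0$.
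\end{proof}

\begin{lemma}\label{lem:upper}
If any two strong coalitions intersect, Algorithm~\ref{alg} is strategyproof and $\sqrt{1+b^2}$-robust. If \textup{(C)} holds with $a\le b$, then any two strong coalitions intersect, and the output $z$ satisfies $C_w(z,P)\le\sqrt{1+a^2}\,C_w(\hat o,P)$ for all $w\in\W$, $P$ and $\hat o$.
\end{lemma}

\begin{proof}
Fix all inputs except $p_i$. Then $z_j$ is built from $p_{ij}$ and constants by minima and maxima, so it is the projection of $p_{ij}$ onto a fixed closed interval. Truthful reporting thus minimizes $|z_j-p_{ij}|$ in both coordinates.

The set $\{i:p_{ij}>z_j\}$ is not strong, because otherwise $\ell_j>z_j$. Similarly, $\{i:p_{ij}<z_j\}$ is not strong. So Lemma~\ref{lem:cut} applies with $k=b$ and any $o$, which proves robustness.

Assume (C). If $T$ is strong then $r(\co T)\le a\le b$, so no strong coalition is disjoint from $T$. Now take $o=\hat o$. If $z_j>\hat o_j$, then $z_j=\ell_j$, so $\co{E_j}=\{i:p_{ij}\ge z_j\}$ is strong and $r(E_j)\le a$. The case $z_j<\hat o_j$ is symmetric. Apply Lemma~\ref{lem:cut} with $k=a$.
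\end{proof}

\begin{lemma}\label{lem:dict}
Let $\delta_i=\max\{1,r(N\setminus\{i\})\}$. The mechanism that always outputs $p_i$ is strategyproof and $\delta_i$-robust. A mechanism that outputs $p_i$ whenever $\hat o=0$ has consistency and robustness at least $\delta_i$.
\end{lemma}

\begin{proof}
For every $o$, the triangle inequality gives
\[
C_w(p_i,P)\le\sum_{j\ne i}w_j\|p_j-o\|+w(N\setminus\{i\})\|p_i-o\|\le\delta_i\,C_w(o,P).
\]
If $w(N\setminus\{i\})>w_i$, put $i$ away from $0$ and everyone else at $0$. Then $0$ is the unique optimum, and the ratio is $w(N\setminus\{i\})/w_i$.
\end{proof}

Lemmas~\ref{lem:upper} and~\ref{lem:dict} prove the first half of Theorem~\ref{thm:main}.

\section{Lower Bound Analysis}

Let $f$ be a strategyproof mechanism with finite robustness $\beta=\sqrt{1+b^2}$, where $b\ge0$. We fix the prediction at the origin and write $F(P)=f(P,0)$. Finite robustness implies that $F$ is unanimous, that is, $F(x,\dots,x)=x$. So $F$ has range $\R^2$ and is continuous by \cite{PSS}.

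\subsection{Finding COA Instances in an Arbitrary Mechanism}

We write $x^T$ when all members of $T$ report $x$. For $T\ne\emptyset$ and reports $Q$ of $\co T$, the \emph{option set} of $T$ is
\[
O_T(Q)=\{F(x^T,Q):x\in\R^2\}.
\]
We write $O_T(q)$ when all of $\co T$ reports $q$. By unanimity, $q\in O_T(q)$. A nonempty coalition $T$ is \emph{decisive} if $F(x^T,Q)=x$ for all $x$ and $Q$. An agent $i$ is a \emph{dictator} if $\{i\}$ is decisive. The next lemma collects standard properties of option sets; see \cite{KR,PSS,Jia}.

\begin{lemma}\label{lem:option}
\begin{enumerate}
\item[(a)] $O_T(Q)$ is closed and convex, and $F(x^T,Q)=\pi_{O_T(Q)}(x)$.
\item[(b)] If $F(P)=z$ and $p_i'=z+t_i(p_i-z)$ with all $t_i\ge0$, then $F(P')=z$.
\item[(c)] $\|F(P)-F(P')\|\le\sum_i\|p_i-p_i'\|$ for all $P,P'$.
\item[(d)] If $T$ is not decisive, then every $O_T(Q)$ lies in a half-plane.
\end{enumerate}
\end{lemma}

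\begin{proof}
Let the members of $T$, all located at $x$, switch their reports to $y$ one at a time. No switch brings the facility closer to $x$. So $F(x^T,Q)$ is a point of $O_T(Q)$ nearest to $x$, and in particular $O_T(Q)$ is closed. Let $z$ be any nearest point to $x$. Every $x'\ne x$ on the segment from $x$ to $z$ has $z$ as its only nearest point, so continuity gives $F(x^T,Q)=z$. Nearest points are therefore unique, and the Bunt--Motzkin theorem gives (a).

Parts (b) and (c) follow by applying (a) to one agent at a time, using \eqref{eq:proj} and the Lipschitz property. For (d), some $O_T(Q')$ is a proper closed convex subset of $\R^2$, so it lies in a half-plane. By (c), every $O_T(Q)$ lies within bounded distance of that half-plane.
\end{proof}

In a COA instance, one cluster sits at a point $q$ and the facility is at $z\ne q$. The other agents lie on the line through $z$ perpendicular to $z-q$. An arbitrary mechanism has no preferred axes, so we look for these instances in the limit.

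\begin{definition}[Flat Pair]
Let $A,B$ be disjoint coalitions with $A\ne\emptyset$ and $U=A\cup B\ne N$. The pair $(A,B)$ is \emph{flat at $q$} if there are perpendicular unit vectors $e,v$ and points $x_m,y_m$ such that the outputs $z_m=F(x_m^A,y_m^B,q^{\co U})$ satisfy
\[
\dir(z_m-q)\to e,\qquad\dir(x_m-z_m)\to v,\qquad\dir(y_m-z_m)\to-v,
\]
with all three differences nonzero. If $B=\emptyset$, the conditions on $y_m$ are omitted.
\end{definition}

\begin{lemma}\label{lem:coa}
Let $(A,B)$ be flat at $q$, and let $w\in\W$ and $t>0$. Put $U=A\cup B$, $\xi=w(\co U)/w(U)$ and $D=|w(A)-w(B)|$. There are profiles $P^m$ with $\co U$ at $q$ and $F(P^m)\ne q$ such that, with $V_m$ the pull of $U$ on $q$,
\[
\frac{C_w(F(P^m),P^m)}{C_w(q,P^m)}\to\frac{\xi+t}{\sqrt{1+t^2}},\qquad
\|V_m\|^2\to\frac{w(U)^2+t^2D^2}{1+t^2}.
\]
For $t=1/\xi$ the first limit is $\sqrt{1+\xi^2}$, and if moreover $D<\xi\,w(\co U)$, then $q$ is the unique optimum of $P^m$ for large $m$.
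\end{lemma}

\begin{proof}
Let $d_m=\|z_m-q\|$. Move $A$ and $B$ along their rays from $z_m$ to distance $td_m$. By Lemma~\ref{lem:option}(b), the output is still $z_m$. Translate $q$ to the origin and divide by $d_m$. The output then tends to $e$, the location of $A$ to $e+tv$, and that of $B$ to $e-tv$. This gives both limits.

For $t=1/\xi$, the second limit equals $(w(\co U)^2+D^2)/(1+\xi^2)$. This is below $w(\co U)^2$ when $D<\xi\,w(\co U)$, and then (O1) applies.
\end{proof}

Flat pairs come from the fact that a short chord of a convex set is almost tangent to it.

\begin{lemma}\label{lem:chord}
Let $q$ be a boundary point of a closed convex set $K\subseteq\R^2$ with $K\ne\{q\}$. There are perpendicular unit vectors $e,v$ and unit vectors $v_m\to v$ such that $z_m=\pi_K(q+v_m)$ satisfies $z_m\ne q$, $z_m\to q$ and $\dir(z_m-q)\to e$.

In particular, if $q$ is a boundary point of $O_A(q)$ and $O_A(q)\ne\{q\}$, then $(A,\emptyset)$ is flat at $q$.
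\end{lemma}

\begin{proof}
Let $\Gamma$ be the closed set of unit vectors $u$ with $\pi_K(q+u)=q$. It is nonempty because $K$ has a supporting line at $q$. It is not the whole circle because $K\ne\{q\}$. So some $v\in\Gamma$ is a limit of unit vectors $v_m\notin\Gamma$. Then $z_m\ne q$ and $z_m\to q$. Pass to a subsequence along which $\dir(z_m-q)$ converges, and call the limit $e$.

By \eqref{eq:proj}, $\ip v{z_m-q}\le0$ and $\ip{q+v_m-z_m}{z_m-q}\ge0$. Dividing by $\|z_m-q\|$ and taking limits gives $\ip ve=0$. For the last claim, take $x_m=q+v_m$.
\end{proof}

\begin{lemma}\label{lem:neither}
Let $\emptyset\ne A\ne N$. If neither $A$ nor $\co A$ is decisive, then $(A,\emptyset)$ is flat at some point.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:option}(d), there is an $x$ with $F(0^A,x^{\co A})\ne x$. Hence $K=O_A(x)$ differs from $\{x\}$. Since $A$ is not decisive, $K$ has a boundary point $z$, and so $F((z+u)^A,x^{\co A})=z$ for some $u\ne0$. By Lemma~\ref{lem:option}(b), also $F((z+u)^A,z^{\co A})=z$. Thus $z$ is a boundary point of $O_A(z)$.

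Case 1: $O_A(z)\ne\{z\}$. Apply Lemma~\ref{lem:chord} with $q=z$.

Case 2: $O_A(z)=\{z\}$. For every $y$, Lemma~\ref{lem:option}(a) applied to $\co A$ gives
\[
\|F(y^A,x^{\co A})-z\|=\|F(y^A,x^{\co A})-F(y^A,z^{\co A})\|\le\|x-z\|.
\]
So $K$ lies in a disc whose boundary passes through $x\in K$. Apply Lemma~\ref{lem:chord} with $q=x$.
\end{proof}

The next lemma is the key step. Suppose that two coalitions can move the facility together, but neither can move it alone. Then they can move it even while pulling in almost opposite directions.

\begin{lemma}\label{lem:two}
Let $A,B$ be disjoint and nonempty, and let $U=A\cup B\ne N$ be decisive. If $O_A(0)=O_B(0)=\{0\}$, then $(A,B)$ is flat at $0$.
\end{lemma}

\begin{proof}
Let $g(x,y)=F(x^A,y^B,0^{\co U})$. Then $g(x,x)=x$ and $g(x,0)=g(0,y)=0$. In each argument, $g$ is therefore a projection onto a convex set containing $0$. By \eqref{eq:proj},
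\begin{equation}\label{eq:thales}
z=g(x,y)\quad\Longrightarrow\quad\ip xz\ge\|z\|^2\ \text{ and }\ \ip yz\ge\|z\|^2 .
\end{equation}

Fix $x_0\ne0$ and let $K=\{g(x_0,y):y\in\R^2\}$. This set contains $0$ and $x_0$. By \eqref{eq:thales} it lies in the half-plane $\ip{x_0}{\cdot}\ge0$, so $0$ is a boundary point. Lemma~\ref{lem:chord} gives unit vectors $v_m\to v$ such that $s_m=g(x_0,v_m)\ne0$ and $\ip{v_m}{\dir(s_m)}\to0$.

Keep $B$ at $v_m$ and move $A$ to
\[
x_m=-v_m+\varepsilon_m\dir(s_m),\qquad\text{where }\varepsilon_m=|\ip{v_m}{\dir(s_m)}|+\tfrac1m\to0 .
\]
The point $s_m$ is in the option set of $A$, and $\ip{x_m}{s_m}>0$. So \eqref{eq:proj} shows that $z_m=g(x_m,v_m)$ is not $0$.

Adding the two inequalities in \eqref{eq:thales} gives $2\|z_m\|^2\le\ip{x_m+v_m}{z_m}\le\varepsilon_m\|z_m\|$. Hence $z_m\to0$, and so $\dir(x_m-z_m)\to-v$ and $\dir(v_m-z_m)\to v$. Pass to a subsequence with $\dir(z_m)\to e$. By \eqref{eq:thales}, $\ip{-v}e\ge0$ and $\ip ve\ge0$. Thus $e$ is perpendicular to $v$.
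\end{proof}

\subsection{Robustness Analysis}

We now show that every robust mechanism without a dictator must obey the strong coalitions, as Algorithm~\ref{alg} does.

\begin{theorem}\label{thm:decisive}
If $F$ has no dictator, then every coalition $T$ with $r(T)>b$ is decisive.
\end{theorem}

\begin{proof}
Robustness and Lemma~\ref{lem:coa} with $t=1/\xi$ give
\begin{equation}\label{eq:flat}
(A,B)\text{ is flat at some point}\quad\Longrightarrow\quad r(\co{A\cup B})\le b .
\end{equation}
Together with Lemma~\ref{lem:neither}, this shows that for every coalition $S$,
\begin{equation}\label{eq:either}
r(S)>b\quad\Longrightarrow\quad S\text{ or }\co S\text{ is decisive}.
\end{equation}

Suppose that $r(T)>b$ and $T$ is not decisive. Then $\co T$ is decisive. Choose an inclusion-minimal decisive $U\subseteq\co T$. As there is no dictator, $U$ splits into two nonempty parts $A$ and $B$, and neither is decisive. Both $\co A$ and $\co B$ contain $T$, so they are decisive by \eqref{eq:either}. Hence $O_A(0)=O_B(0)=\{0\}$, and $(A,B)$ is flat by Lemma~\ref{lem:two}. But $r(\co U)\ge r(T)>b$, which contradicts \eqref{eq:flat}.
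\end{proof}

\begin{corollary}\label{cor:nopred}
For every $\W$, the best ratio of a deterministic strategyproof mechanism without predictions is
\[
\min\Big\{\min_i\delta_i,\ \sqrt{1+R^2}\Big\},\qquad R=\max_S\min\{r(S),r(\co S)\}.
\]
\end{corollary}

\begin{proof}
Dictators are covered by Lemma~\ref{lem:dict}. Disjoint coalitions cannot both be decisive, so Theorem~\ref{thm:decisive} gives $b\ge R$ for any other mechanism. If $R$ is finite, any two coalitions that are strong for $b=R$ intersect, and we run Algorithm~\ref{alg} with $\hat o=0$.
\end{proof}

\subsection{Consistency Analysis}

It remains to show that obeying a light coalition is costly when the prediction is correct.

\begin{proof}[Proof of the converse in Theorem~\ref{thm:main}]
Suppose that $f$ is also $\alpha$-consistent, and that (C) and (D) both fail. By Lemma~\ref{lem:dict}, $F$ has no dictator.

\emph{Step 1: zooming out.}
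Consider the maps $P\mapsto F(mP)/m$ for $m=1,2,\dots$. Each is strategyproof, has ratio at most $\beta$, and has ratio at most $\alpha$ on instances whose unique optimum is $0$. They vanish at the zero profile and share a Lipschitz constant by Lemma~\ref{lem:option}(c). By the Arzel\`a--Ascoli theorem, a subsequence converges pointwise. The limit inherits the three properties, so all the lemmas of this section apply to it.

Decisive coalitions remain decisive in the limit. If $A\ne\emptyset$ is not decisive, then $O_A(0)$ lies in a half-plane $\ip u\cdot\le M$, so the corresponding set of the limit lies in $\ip u\cdot\le0$. We replace $F$ by the limit. The decisive coalitions are unchanged, and now $0$ is a boundary point of $O_A(0)$ for every nonempty, non-decisive $A$.

\emph{Step 2: a flat pair at the prediction.}
Since (C) fails, Theorem~\ref{thm:decisive} gives a decisive $T$ and a vector $w\in\W$ with $w(\co T)>a\,w(T)$. Shrinking $T$ preserves this inequality, so we take $T$ to be minimal decisive. Then $|T|\ge2$. Assign the members of $T$ one by one to the currently lighter of two parts. This gives a split into nonempty, non-decisive parts $A,B$ with $|w(A)-w(B)|\le\max_iw_i$.

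If $O_A(0)\ne\{0\}$, then $(A,\emptyset)$ is flat at $0$ by Lemma~\ref{lem:chord}. The same holds for $B$. Otherwise $(A,B)$ is flat at $0$ by Lemma~\ref{lem:two}. Take a flat pair among these three, and define $U$, $\xi$ and $D$ for it as in Lemma~\ref{lem:coa}. Since $U\subseteq T$, we have $\xi>a$.

\emph{Step 3: the prediction is correct.}
We check that $D<\xi\,w(\co U)$. This holds whenever $\xi>1$, because then $D\le w(U)<w(\co U)$. In particular, it holds if $a\ge1$. So let $a<1$, and scale $w$ so that $w(N)=1$. By assumption, $\max_iw_i\le a^2/2<a^2/(1+a)$.

Case 1: $U=A$ or $U=B$. Then
\[
w(U)\le\frac{w(T)+\max_iw_i}2<\frac12\Big(\frac1{1+a}+\frac{a^2}{1+a}\Big)<\frac12,
\]
so $\xi>1$.

Case 2: $U=T$. Then
\[
D<\frac{a^2}{1+a}<\frac{\xi^2}{1+\xi}=\xi\,w(\co U).
\]

Lemma~\ref{lem:coa} now gives instances whose unique optimum is $0$ and whose ratios tend to $\sqrt{1+\xi^2}>\alpha$. This contradicts consistency.
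\end{proof}

The assumption on the largest weight is used only in Step 3. One may instead require $C_w(f(P,\hat o),P)\le\alpha\,C_w(\hat o,P)$ for \emph{every} prediction, which the mechanisms of Lemmas~\ref{lem:upper} and~\ref{lem:dict} satisfy. Step 3 is then unnecessary, and the equivalence in Theorem~\ref{thm:main} holds for every $\W$.

\subsection{The Trade-off for Hidden, Ranked and Known Weights}

\begin{proof}[Proof of Theorem~\ref{thm:models}]
Put $a=\sqrt{\alpha^2-1}$ and $b=\sqrt{\beta^2-1}$. For $\emptyset\ne S\ne N$ and $w,w'\in\W$,
\[
w(S)\,w'(\co S)=\sum_{i\in S,\,j\notin S}w_iw_j'\le\Delta\sum_{i\in S,\,j\notin S}w_jw_i'=\Delta\,w(\co S)\,w'(S).
\]
Hence $r(S)\,r(\co S)\le\Delta$, and $ab\ge\Delta$ implies (C).

We turn to the three models. For ranked weights, one of the factors $w_i/w_j$ and $w_j'/w_i'$ is at most $1$, so $\Delta\le\rho$. Clearly $\Delta\le\rho^2$ for hidden weights and $\Delta=1$ for known weights. Let $S_k=\{1,\dots,k\}$ with $0<k<n$. Then
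\[
\big(r(S_k),\,r(\co{S_k})\big)=
\begin{cases}
\big(\frac{\rho k}{n-k},\ \frac{\rho(n-k)}k\big)&\text{for hidden weights},\\[4pt]
\big(\frac{\rho k}{n-k},\ \frac{n-k}k\big)&\text{for ranked weights},\\[4pt]
\big(w(S_k)/w(\co{S_k}),\ w(\co{S_k})/w(S_k)\big)&\text{for known weights}.
\end{cases}
\]
The second line uses that the average weight in $\co{S_k}$ is at most the average in $S_k$. The three products are $\rho^2$, $\rho$ and $1$. This confirms the values of $\Delta$ and shows that $r(S_k)\,r(\co{S_k})=\Delta$ in each model.

Suppose that $ab<\Delta$. As $k$ goes from $0$ to $n$, the quantity $r(S_k)/(1+r(S_k))$ rises from $0$ to $1$ in steps of at most $\rho/n$. So for large $n$, some $k$ has $a<r(S_k)<\Delta/b$. Then $T=\co{S_k}$ violates (C). For large $n$ we also have $r(N\setminus\{i\})\ge(n-1)/\rho>\alpha$ and $w_i/w(N)\le\rho/n\le a^2/2$ for all $i$ and $w$. Theorem~\ref{thm:main} now rules out every mechanism.
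\end{proof}

\paragraph{Asking for hidden weights does not help.}
Suppose that each agent reports a weight in $[1,\rho]$ along with her location, and may lie about both. Consider a strategyproof mechanism with finite robustness. Lemma~\ref{lem:option} applies for each fixed prediction and each fixed vector of reported weights. Fix everything except the report of agent $i$, and let $O,O'$ be her option sets under two reported weights. Strategyproofness implies that every point is equally far from $O$ and from $O'$. Hence $O=O'$, and her reported weight does not affect the output. So our lower bounds for hidden weights cover these mechanisms too.

\paragraph{Reweighting CMP is not always enough.}
Identify seven agents with the points of the Fano plane. For each line $L$, let $\W$ contain the vector that equals $1$ on $L$ and $\varepsilon\le1/4$ elsewhere. Any two lines meet, so $S$ and $\co S$ cannot both contain a line. A set containing no line has $r\le2+4\varepsilon\le3$. By Corollary~\ref{cor:nopred}, ratio $\sqrt{10}$ is achievable.

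Now run CMP with any fixed voting weights. By averaging, some line $L$ has at most $3/7$ of the agents' votes. Put $\co L$ and the prediction at one point, and $L$ at another. The output is the first point, and the ratio is $3/(4\varepsilon)$, which is unbounded as $\varepsilon\to0$.

\subsection{The Price of Perfect Consistency}

The upper bound in Theorem~\ref{thm:perfect} needs one more inequality. For an odd number of equal weights, it is essentially Problem 1 of the 1973 International Mathematical Olympiad.

\begin{lemma}\label{lem:half}
Let $u_1,\dots,u_m$, with $m\ge2$, be unit vectors in an open half-plane bounded by a line through $0$, and let $w_1,\dots,w_m>0$. The indices can be split into parts $A,B$ with $|w(A)-w(B)|<\|\sum_iw_iu_i\|$.
\end{lemma}

\begin{proof}
Let the angles from the boundary line be $0<\theta_1\le\dots\le\theta_m<\pi$. Choose a weighted median $k$, so that $L=\sum_{i<k}w_i$ and $H=\sum_{i>k}w_i$ satisfy $|L-H|\le w_k$. Adding $k$ to the lighter side gives a split with difference $w_k-|L-H|$.

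We have $\cos(\theta_k-\theta_i)>\cos\theta_k$ for $i<k$, and $\cos(\theta_i-\theta_k)>-\cos\theta_k$ for $i>k$. As $m\ge2$,
\[
\Big\|\sum_iw_iu_i\Big\|\ge\sum_iw_i\ip{u_i}{u_k}>w_k+(L-H)\cos\theta_k\ge w_k-|L-H|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:perfect}]
The first claim follows from Lemma~\ref{lem:dict}. Assume from now on that $r(N\setminus\{i\})>1$ for all $i$.

\emph{Lower bound.}
Suppose that $f$ is $1$-consistent and $b<b_*$. By Lemma~\ref{lem:dict}, $F$ has no dictator. Choose $w\in\W$ and a partition $S,A,B$ of $N$ with $r(A\cup B)>b$ and $D=|w(A)-w(B)|<w(S)$. By Theorem~\ref{thm:decisive}, $A\cup B$ is decisive.

Each of $A$ and $B$ has less than half of the total weight. So if everyone outside $A$ is at $0$, then $0$ is the unique optimum and must be the output. The same holds for $B$. Neither part can therefore equal the decisive set $A\cup B$. Thus both are nonempty, and $O_A(0)=O_B(0)=\{0\}$. By Lemma~\ref{lem:two}, $(A,B)$ is flat at $0$.

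Apply Lemma~\ref{lem:coa} with $t$ so large that $(w(\co S)^2+t^2D^2)/(1+t^2)<w(S)^2$. By (O1), the origin is the unique optimum of $P^m$ for large $m$. Yet $F(P^m)\ne0$, a contradiction.

\emph{Upper bound.}
Let $b_*$ be finite, take $b=b_*$, and let $T$ be strong. Then $\co T$ is not balancing for any $w\in\W$, so
\begin{equation}\label{eq:unbal}
|w(A)-w(B)|\ge w(\co T)\qquad\text{for every split }A,B\text{ of }T\text{ and every }w\in\W .
\end{equation}
If $T=\{i\}$, this gives $r(N\setminus\{i\})\le1$, which we excluded. So $|T|\ge2$, and a split into nonempty parts gives $w(T)>w(\co T)$. Hence any two strong coalitions intersect. By Lemma~\ref{lem:upper}, Algorithm~\ref{alg} is strategyproof and $\sqrt{1+b_*^2}$-robust.

Suppose that its output is not $\hat o$. Then $\hat o_j<\ell_j$ or $\hat o_j>h_j$ for some $j$. So some strong $T$ lies in an open half-plane whose boundary passes through $\hat o$. By Lemma~\ref{lem:half} and \eqref{eq:unbal}, the pull of $T$ on $\hat o$ has norm greater than $w(\co T)$ for every $w\in\W$. By (O2), $\hat o$ is not optimal. Hence the mechanism outputs every correct prediction.
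\end{proof}

For a known vector $w$ in which every agent has less than half of the weight, the optimal robustness under $1$-consistency is therefore
\[
\sqrt{1+\Big(\frac{w(N)}{s(w)}-1\Big)^2},\qquad s(w)=\min\{w(S):S\text{ is balancing for }w\}.
\]
For weights in $[1,\rho]$, this is at most $\sqrt{1+(n-1)^2\rho^2}$.

As an example, take one agent of weight $1$ and $n-1$ agents of weight $\rho>1$. If $n\ge3$ is odd, the heavy agents split evenly. Then $s(w)=1$, and the optimal robustness is exactly $\sqrt{1+(n-1)^2\rho^2}$. If $n\ge4$ is even, the light agent alone is not balancing, but one heavy agent is. Then $s(w)=\rho$, and the optimal robustness is below $n$, however large $\rho$ is.

The same idea shows that the optimal robustness is NP-hard to approximate within any constant factor. Take an instance of \textsc{Partition} with positive integers $c_1,\dots,c_m$ of sum $\Sigma$, where without loss of generality every $c_i<\Sigma/2$. For an integer $K\ge2$, use the weights $1,Kc_1,\dots,Kc_m$. If a perfect partition exists, then $s(w)=1$ and the optimal robustness is at least $K\Sigma$. Otherwise $s(w)\ge K$, and it is at most $2\Sigma$.

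\end{document}
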